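# A Short Analysis of Deterministic Rescaled Perceptron Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rescaled perceptron algorithm of Peña and Soheili uses a separation oracle to find a point in a convex cone $F\subseteq\mathbb R^m$ of width $\tau_F$. Their main theorem bounds its work by $\mathcal O(m\log(1/\tau_F))$ rescalings and $\mathcal O(m^5\log(1/\tau_F))$ perceptron updates.

We prove this theorem, for the same algorithm and with a smaller explicit bound, by applying Hadamard's inequality once to $m$ explicit vectors. The proof needs no volumes and no extremal condition measure. We also show that a slight rescaling after every update removes the search for a rescaling direction. The resulting deterministic algorithm needs only $\mathcal O(m^2\log(1/\tau_F))$ updates.

## 1 Introduction

Rosenblatt's perceptron algorithm [14] is among the oldest methods for the feasibility problem

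$$y\in F, \tag{1}$$

where $F\subseteq\mathbb R^m$ is the non-empty interior of a convex cone. We leave aside the trivial case $F=\mathbb R^m$. Write $F^*:=\{u:\langle u,x\rangle>0\text{ for all }x\in F\}$. A *separation oracle* for $F$ takes a point $y$ and either confirms (1) or returns some $u\in F^*$ with $\langle u,y\rangle\le0$. In the second case the perceptron algorithm adds $u/\|u\|$ to $y$ and tries again. The argument of Block [3] and Novikoff [12] bounds the number of updates by $1/\tau_F^2$, where

$$\tau_F:=\sup\{r:\mathbb B(z,r)\subseteq F\text{ for some } z \text{ with }\|z\|=1\}\in(0,1] \tag{2}$$

is the *width* of $F$. Here $\mathbb B(z,r)$ is the closed Euclidean ball with center $z$ and radius $r$.

Dunagan and Vempala [7], and Belloni, Freund, and Vempala [1], made the dependence on $1/\tau_F$ logarithmic through randomized rescaling. Peña and Soheili [13] achieved this deterministically, with only a separation oracle. Their algorithm rescales after every $24m^4$ updates. Their main theorem [13, Theorem 2] states that it solves (1) within

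$$\frac1{\log 1.5}\left((m-1)\log\frac1{\tau_F\sqrt{1-\tau_F^2}}+\frac12\log\pi\right) \tag{3}$$

rescalings. We give a short proof of this theorem, with (3) replaced by

$$T_F:=\frac{(m-1)\log(1/\tau_F)}{\log2-1/4}. \tag{4}$$

This is smaller than (3), because $\log2-1/4>0.44>\log1.5$. As usual, $\log(1/\tau_F)$ is read as $1+\log(1/\tau_F)$ inside $\mathcal O(\cdot)$.

The proof in [13] follows Betke [2] in tracking the spherical volume of the cone, which takes a Jacobian computation and an estimate for spherical caps. Hoberg and Rothvoss [10, Lemma 4] shortened it by tracking the volume inside the unit ball. Their initial volume estimate has exponent $m$ rather than $m-1$, so it gives the order of (3) but not (3) itself. They also introduced rescalings of higher rank, as did Dadush, Végh, and Zambelli [6], who obtained $\mathcal O(m^3\log(1/\tau_F))$ oracle calls.

The closest precedent for our proof is Chubanov's analysis of a different algorithm [5], as presented by Muramatsu et al. [11]. It tracks the supremum of the determinants of $m$ vectors of norm at most one in the current cone, and bounds it by Hadamard's inequality. That use of determinants is theirs. The complexity in [11] is expressed through this supremum, and the authors note that they know no useful connection between it and the width. Recently, Ene et al. [8] followed the lengths of a determinant-maximizing family of feasible points, together with a log-determinant potential and a trace bound.

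Our simplification is to dispense with a measure of the rescaled cone and to look only at the product of the rescalings. After $t$ rescalings this product has determinant $2^t$, and it lengthens vectors of $F$ by a factor of at most $e^{t/(4m)}$. Testing it on a triangular basis read off from (2) gives

$$2^t\,\tau_F^{m-1}\le e^{t/4},$$

that is, $t\le T_F$. Sections 2 and 3 give the details for the polyhedral and general versions of the theorem. The only result we quote is Hadamard's inequality: $|\det[w_1\ \cdots\ w_m]|\le\|w_1\|\cdots\|w_m\|$ for all $w_1,\dots,w_m\in\mathbb R^m$.

Section 4 simplifies the algorithm too. It stretches the space slightly along each vector the oracle returns, so there is no need to find a direction in which the cone is thin. The update bound drops to $\mathcal O(m^2\log(1/\tau_F))$, the order attained by the ellipsoid method [15, 16]. Rank-one rescaling at every step is familiar from that method and from the higher-order perceptron of Gentile, Vitale, and Brotto [9]. Ene et al. [8] and Chu and Zhang [4] already have rescaled perceptron algorithms whose update bounds are quadratic in $m$, up to logarithms. Like Section 4, they use the perceptron iterate to offset the stretching. Their algorithms use a randomly generated direction and a factorization of a rank-two update. The algorithm here needs neither.

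## 2 Polyhedral case

We begin with finitely many constraints. Both lemmas of this section are stated for general cones, so that they can be reused unchanged.

**Assumption 1** The cone $F=\{y\in\mathbb R^m:A^{\mathrm T}y>0\}$ is non-empty, and the columns $a_1,\dots,a_n$ of $A$ are unit vectors.

Each algorithm below maintains a non-singular matrix $B$ and works with the *current cone* $\tilde F:=B^{-1}F$. Under Assumption 1, the constraints of $\tilde F$ are the unit vectors $\tilde a_j:=B^{\mathrm T}a_j/\|B^{\mathrm T}a_j\|\in\tilde F^*$. In this notation the algorithm of [13, Section 2] reads as follows.

**Rescaled Perceptron Algorithm**

1. Set $B:=I$ and $N:=6mn^2$.
2. (Perceptron phase) Set $y_0:=0$. For $k=0,\dots,N-1$:
   - if $y_k\in\tilde F$, halt and return $By_k\in F$;
   - otherwise choose $u_k\in\{\tilde a_1,\dots,\tilde a_n\}$ with $\langle u_k,y_k\rangle\le0$, and set $y_{k+1}:=y_k+u_k$.
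3. (Rescaling phase) Take a constraint that was chosen most often, and let $S$ be the set of steps $k$ at which it was chosen. Set
$$s:=\sum_{k\in S}u_k,\qquad d:=\frac{s}{\|s\|},\qquad B:=B\left(I-\tfrac12dd^{\mathrm T}\right). \tag{5}$$
4. Repeat from Step 2.

**Theorem 1** *Under Assumption 1, the rescaled perceptron algorithm returns a point of $F$ after at most $T_F$ rescalings, and hence after at most*
$$6mn^2(T_F+1)=\mathcal O\big(m^2n^2\log(1/\tau_F)\big)$$
*perceptron updates.*

Since $(I-\frac12dd^{\mathrm T})^{-1}=I+dd^{\mathrm T}$, step (5) applies the map $I+dd^{\mathrm T}$ to the current cone. This map has determinant $2$. The first lemma below shows that it barely lengthens the points of the cone. It combines the estimate behind [13, Lemmas 1 and 4] with a norm identity also used in [10, 11]. The second lemma, which replaces the volume argument, shows that a map with a large determinant must lengthen some point of $F$ substantially.

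**Lemma 1** *Let $K\subseteq\mathbb R^m$ be a cone. Let $u_0,\dots,u_{N-1}\in K^*$ be unit vectors whose partial sums $y_k:=\sum_{i<k}u_i$ satisfy $\langle u_k,y_k\rangle\le0$ for $k<N$. Let $s$ be the sum of some of the $u_k$, and suppose that*

$$\|s\|^2\ge6mN. \tag{6}$$

*Then $d:=s/\|s\|$ satisfies $\|(I+dd^{\mathrm T})x\|\le e^{1/(4m)}\|x\|$ for all $x\in K$.*

**Proof:** From $\langle u_k,y_k\rangle\le0$ we get $\|y_{k+1}\|^2\le\|y_k\|^2+1$, so $\|y_N\|^2\le N$. For $x\in K$ every $\langle u_k,x\rangle$ is positive, so $0\le\langle s,x\rangle\le\langle y_N,x\rangle\le\sqrt N\|x\|$. By (6),

$$\|(I+dd^{\mathrm T})x\|^2=\|x\|^2+3\,\frac{\langle s,x\rangle^2}{\|s\|^2}\le\left(1+\frac1{2m}\right)\|x\|^2\le e^{1/(2m)}\|x\|^2.\qquad\blacksquare$$

**Lemma 2** *Let $F$ be as in (1). If $M\in\mathbb R^{m\times m}$ satisfies $\|Mx\|\le\gamma\|x\|$ for all $x\in F$, then*

$$|\det M|\;\tau_F^{m-1}\le\gamma^m.$$

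**Proof:** Let $0<r<\tau_F$ and $c:=\sqrt{1-r^2}$. Choose a unit vector $z$ with $\mathbb B(z,r)\subseteq F$, and extend it to an orthonormal basis $z,v_2,\dots,v_m$. The unit vectors

$$x_1:=z,\qquad x_i:=cz+rv_i\quad(i=2,\dots,m)$$

lie in the cone $F$, because $\|cx_i-z\|^2=r^4+c^2r^2=r^2$ for $i\ge2$. In the chosen basis they form a triangular matrix with diagonal $1,r,\dots,r$. Hadamard's inequality therefore gives

$$|\det M|\;r^{m-1}=\big|\det[Mx_1\ \cdots\ Mx_m]\big|\le\gamma^m.$$

Now let $r\uparrow\tau_F$. ∎

**Proof of Theorem 1:** In every rescaling phase $\|s\|=|S|\ge N/n$. Hence $\|s\|^2\ge N^2/n^2=6mN$, which is (6).

Put $M:=B^{-1}$, so that $Mx\in\tilde F$ whenever $x\in F$. Initially $M=I$, and each rescaling replaces $M$ by $(I+dd^{\mathrm T})M$. By Lemma 1 with $K=\tilde F$, after $t$ rescalings we have

$$\det M=2^t\qquad\text{and}\qquad\|Mx\|\le e^{t/(4m)}\|x\|\ \text{ for all }x\in F. \tag{7}$$

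Lemma 2 gives $2^t\tau_F^{m-1}\le e^{t/4}$, that is, $t\le T_F$. ∎

## 3 General case

For a general cone the oracle may never return the same vector twice. The algorithm of [13, Section 3] therefore forms $S$ by grouping the updates according to their largest coordinate.

**Assumption 2** The set $F\ne\mathbb R^m$ is the non-empty interior of a convex cone, and it is given by a separation oracle.

This oracle also serves $\tilde F=B^{-1}F$. To test $y$, call it at $By$. If it returns $u$, then $B^{\mathrm T}u\in\tilde F^*$ and $\langle B^{\mathrm T}u,y\rangle\le0$. Below, $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$.

**General Rescaled Perceptron Algorithm**

1. Set $B:=I$ and $N:=24m^4$.
2. (Perceptron phase) Set $y_0:=0$. For $k=0,\dots,N-1$:
   - if $y_k\in\tilde F$, halt and return $By_k\in F$;
   - otherwise obtain a unit vector $u_k\in\tilde F^*$ with $\langle u_k,y_k\rangle\le0$, and set $y_{k+1}:=y_k+u_k$.
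3. (Rescaling phase) Label each step $k$ with a vector $w\in\{\pm e_1,\dots,\pm e_m\}$ that maximizes $\langle w,u_k\rangle$. Take a most frequent label, let $S$ be the set of steps carrying it, and perform (5).
4. Repeat from Step 2.

Since $T_F$ is smaller than (3), the next statement contains the main theorem of [13].

**Theorem 2** *Under Assumption 2, the general rescaled perceptron algorithm returns a point of $F$ after at most $T_F$ rescalings, and hence after at most*
$$24m^4(T_F+1)=\mathcal O\big(m^5\log(1/\tau_F)\big)$$
*perceptron updates.*

**Proof:** Consider a rescaling phase, and let $w$ be the label of $S$. There are $2m$ labels, and every unit vector has a coordinate of absolute value at least $1/\sqrt m$. Thus

$$\|s\|\ge\langle w,s\rangle\ge\frac N{2m}\cdot\frac1{\sqrt m}=\sqrt{6mN}.$$

So Lemma 1 applies to every rescaling, and $M=B^{-1}$ satisfies (7) after $t$ of them. Lemma 2 gives $2^t\tau_F^{m-1}\le e^{t/4}$, that is, $t\le T_F$. ∎

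**Remark.** This proof also avoids a slip in the June 2013 version of [13]. Lemma 3 there uses $\Gamma(\frac m2+1)$ in place of $\Gamma(\frac m2)$ in the area of the unit sphere. For a narrow circular cone in $\mathbb R^3$, it claims a fraction of the sphere of at least about $\tau_F^2/(2\sqrt\pi)$, whereas the true fraction is asymptotic to $\tau_F^2/4$. Theorem 2 shows that the bound (3) is nevertheless correct.

## 4 Interleaved version for the general case

The labels, the set $S$ and Lemma 1 serve only to produce a direction along which the space can safely be doubled. They can all be dropped if we instead stretch by a factor $1+\varepsilon$ along every update. The iterate $y$ is a sum of constraint vectors, so we transform it in the same way as the constraints.

**Interleaved Rescaled Perceptron Algorithm**

1. Set $B:=I$, $N:=16m^2$ and $\varepsilon:=1/(8m)$.
2. (Interleaved phase) Set $y_0:=0$. For $k=0,\dots,N-1$:
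   - if $y_k\in\tilde F$, halt and return $By_k\in F$;
   - otherwise obtain a unit vector $u_k\in\tilde F^*$ with $\langle u_k,y_k\rangle\le0$, and set
$$P_k:=I-\frac{\varepsilon}{1+\varepsilon}u_ku_k^{\mathrm T},\qquad y_{k+1}:=P_k(y_k+u_k),\qquad B:=BP_k.$$
3. Repeat from Step 2.

The cone $\tilde F=B^{-1}F$ now changes at every update, through the map $P_k^{-1}=I+\varepsilon u_ku_k^{\mathrm T}$. Each such rescaling takes $\mathcal O(m^2)$ arithmetic operations, as do the products $By$ and $B^{\mathrm T}u$ needed for an oracle call.

**Theorem 3** *Under Assumption 2, the interleaved rescaled perceptron algorithm returns a point of $F$ after at most*
$$16m^2\big(1+\log_2(1/\tau_F)\big)$$
*perceptron updates.*

The proof uses Lemma 2 and the following substitute for Lemma 1. The idea is that $\|x\|-\varepsilon\langle y,x\rangle$ never increases during a phase when $x$ is a feasible point that moves with the cone.

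**Lemma 3** *Consider a phase that does not halt. Let $x_0$ lie in the current cone at the start of the phase, and put $x_{k+1}:=P_k^{-1}x_k$. Then $\|x_N\|\le2\|x_0\|$.*

**Proof:** Since $P_k$ lengthens no vector, $\|y_{k+1}\|^2\le\|y_k+u_k\|^2\le\|y_k\|^2+1$. Hence $\|y_N\|\le4m$. The point $x_k$ lies in the cone that is current at step $k$, so $\langle u_k,x_k\rangle>0$. The triangle inequality and the symmetry of $P_k$ give

$$\|x_{k+1}\|-\|x_k\|\le\varepsilon\langle u_k,x_k\rangle=\varepsilon\langle y_{k+1},x_{k+1}\rangle-\varepsilon\langle y_k,x_k\rangle.$$

Summing over $k$ yields $\|x_N\|-\|x_0\|\le\varepsilon\langle y_N,x_N\rangle\le\frac12\|x_N\|$. ∎

**Proof of Theorem 3:** Put $M:=B^{-1}$. Since $(1+\varepsilon)^{8m}\ge1+8m\varepsilon=2$, each completed phase multiplies $\det M$ by $(1+\varepsilon)^N\ge4^m$. After $t$ completed phases we thus have $\det M\ge4^{mt}$, while Lemma 3 gives $\|Mx\|\le2^t\|x\|$ for all $x\in F$. By Lemma 2, $4^{mt}\tau_F^{m-1}\le2^{mt}$. Therefore $t\le\log_2(1/\tau_F)$, and the algorithm halts within $1+\log_2(1/\tau_F)$ phases. ∎
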